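\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}

\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\U{\mathcal{U}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bone{\mathbf{1}}
\def\pf{\noindent\textbf{Proof:} }

\begin{document}
\title{When Do Bounded Adjoints Exist in Ergodic Control of Uniformly Elliptic Diffusions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite horizon adjoint BSDE of ergodic control for a time homogeneous diffusion in $\bR^n$. Drift and volatility are both controlled and have bounded Lipschitz derivatives, and the volatility is bounded and uniformly elliptic. We prove that a bounded solution exists for every control and every bounded (possibly random) cost gradient if and only if the linearised flow has a smooth Lyapunov function of degree one, with no restriction on its sign. The solutions are unique exactly when this function can be chosen to be a Finsler metric. Under a dissipativity condition outside a ball, uniqueness for all controls implies existence. In one dimension, if some constant control is ergodic, existence is equivalent to strong dissipativity after a change of variable. Finally, for each uncontrolled volatility, we compute the critical dissipativity constant above which every drift gives a well posed equation. It is positive unless $n=1$ or the volatility is constant.
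\end{abstract}

\section{Introduction}

In the maximum principle for an average cost criterion, the adjoint process solves a linear BSDE on $[0,\infty)$, and boundedness takes the place of a terminal condition. Cohen and Fedyashov \cite{CF} introduced this equation and proposed a duality between its unique solvability and strong dissipativity of the controlled drift. The equivalence they establish is between strong dissipativity and a condition put forward as sufficient for solvability. We ask the converse question: \emph{if bounded adjoints exist, what does this force upon the forward process?}

We answer it for time homogeneous, uniformly elliptic systems with regular coefficients (Assumption \ref{A1}), with no recurrence hypothesis. Existence for all controls and all bounded predictable cost gradients is equivalent to one differential inequality for the linearised flow, whose solution may have either sign (Theorem \ref{T1}). Given existence, uniqueness holds for every control or for none. It holds precisely when the system is dissipative in some Finsler metric (Theorem \ref{T2}). For systems that are dissipative in mean outside a ball, uniqueness for all controls already implies existence (Theorem \ref{T3}).

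This locates the range of validity of the duality in \cite{CF}. In one dimension, if some constant control is ergodic, it is a true equivalence once changes of variable are allowed (Theorem \ref{T4}). In higher dimensions, \emph{every} nonconstant volatility $\sigma(x)$ in our class can be paired with a strongly dissipative drift for which existence fails for one control and uniqueness fails for another (Theorem \ref{T5}). In particular, Theorem 4 of \cite{CF} does not hold as stated when $n\ge2$.

The earlier results that we know of give sufficient conditions. Bounded solutions of scalar, strictly monotone BSDEs go back to Briand and Hu \cite{BH} and Royer \cite{Royer}. The closest work is that of Orrieri, Tessitore and Veverka \cite{OTV}. They solve the multidimensional adjoint equation, among processes bounded in $L^2(\Omega)$, under a joint dissipativity condition on drift and volatility. Unlike us, they allow polynomial growth and degenerate noise. They also observe that the Girsanov argument of \cite{CF} seems to need a structure which is present when $n=1$ or the noise is additive. Theorem \ref{T5} shows that, among uncontrolled volatilities in our class, these are the only cases in which the conclusion holds for all strongly dissipative drifts. Contraction in mean is a hypothesis in the study of ergodic BSDEs in \cite{GT}. Differential conditions for contraction of an uncontrolled diffusion in a \emph{given} Finsler metric are obtained in \cite{KLS} and \cite{Wu}. Here the metric has to be constructed from the BSDE.

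Our model is the theory of linear ODEs, in which bounded solvability is characterised by dichotomies and indefinite quadratic forms (see \cite{Perron}, \cite{Coppel}, \cite{MSK}, and \cite{Stan} for forward SDEs in mean square). The other techniques we borrow are credited where they appear.

Section 2 fixes the setting. Section 3 characterises existence, and Section 4 treats uniqueness and the one dimensional duality. Section 5 returns to strongly dissipative drifts, and Section 6 contains closing remarks.

\section{Setup}

\subsection{The forward dynamics}

Let $W$ be the canonical $d$-dimensional Brownian motion, with augmented filtration $\{\F_t\}_{t\ge0}$, and write $\bE_t=\bE[\,\cdot\,|\F_t]$. A \emph{control} is a predictable process with values in a separable metric space $\U$. The state $X=X^{x,u}$ solves
\begin{equation}\label{SDE}
dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t,\qquad X_0=x\in\bR^n .
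\end{equation}
The columns of $\sigma$ are denoted by $\sigma_j$, and $\nabla b$, $\nabla\sigma_j$ are Jacobian matrices in $x$. The following is in force throughout.

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item The functions $b,\sigma,\nabla b,\nabla\sigma_j$ are continuous in $(x,u)$. The last two are bounded, and Lipschitz in $x$ uniformly in $u$.
\item The functions $b(0,\cdot)$ and $\sigma$ are bounded, and $\sigma\sigma^\top\ge\underline\sigma I$ for some $\underline\sigma>0$.
\end{enumerate}
\end{assumption}

Put $A_t=\nabla b(X_t,u_t)$ and $B^j_t=\nabla\sigma_j(X_t,u_t)$, and let
\[
d_t\Phi_{s,t}=A_t\Phi_{s,t}dt+\sum_jB^j_t\Phi_{s,t}dW^j_t,\qquad \Phi_{s,s}=I .
\]
The \emph{velocity process} started from $v\in\bR^n$ is $V_t=\Phi_{0,t}v$. The letters $c,C$ denote positive constants that do not depend on the control and may change from line to line.

We use the usual estimates for SDEs (see \cite[Chapter 2]{Krylov}). On bounded time intervals, $X$ and $\Phi$ are Lipschitz functions of $x$ in every $L^p$, and $\Phi_{0,t}$ is the $L^2$ derivative of $x\mapsto X_t$. The matrix $\Phi_{s,t}$ is invertible. For $t-s\le T$, the $\F_s$-conditional moments of $\Phi_{s,t}$ and $\Phi_{s,t}^{-1}$ are bounded uniformly in $s,x,u$. In particular
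\begin{equation}\label{mom}
c_T|v|\le\bE_s|\Phi_{s,t}v|\le C_T|v|,\qquad 0\le t-s\le T .
\end{equation}

The state is also \emph{irreducible}: under any control, $X_1$ belongs to any given open ball with positive probability. Indeed, if $z$ is the centre of the ball, Girsanov's theorem gives an equivalent measure $\bQ$ on $\F_1$ under which $X$ has drift $-\lambda(X-z)$. (Novikov's condition holds on short intervals, because $\sup_{t\le1}|X_t|$ has Gaussian tails.) Then $\bE^{\bQ}|X_1-z|^2\le e^{-2\lambda}|x-z|^2+C/\lambda$, which is small for large $\lambda$.

Call a function $M(x,v)$ \emph{homogeneous} if $M(x,\alpha v)=|\alpha|M(x,v)$ for all $\alpha\in\bR$. Let $\cH$ be the space of continuous homogeneous functions that are Lipschitz in $v$ uniformly in $x$, and let $[M]$ be the Lipschitz constant. Write $\nu(x,v)=|v|$, and define
\[
S_tM(x,v):=\sup_u\bE\,M(X_t,V_t).
\]
The operator $S_t$ is monotone, subadditive and positively homogeneous, and it preserves the property of being a seminorm in $v$. By the estimates above, $S_tM$ is continuous in $(t,x,v)$, and $[S_tM]\le C_T[M]$ for $t\le T$. We need the dynamic programming principle in the following standard form (see \cite[Chapter 3]{Krylov} and \cite[Section IV.7]{FS}).

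\begin{proposition}\label{DPP}
For $M\in\cH$ we have $S_{s+t}M=S_sS_tM$ and
\[
\bE_sM(X_{s+t},\Phi_{s,s+t}v)\le S_tM(X_s,v).
\]
The supremum defining $S_tM$ is unchanged if one admits controls on arbitrary filtered probability spaces carrying a Brownian motion.
\end{proposition}

The usual argument applies to the pair $(X,V)$. Piecewise constant controls with finitely many values approximate any control, and the solutions converge in $L^2$. For such controls the supremum is computed by backward induction, whatever the filtration.

\subsection{The problem}

Fix $x_0\in\bR^n$. The ergodic cost of a control is
\[
J(x_0,u)=\limsup_{T\to\infty}\frac1T\,\bE\int_0^TL(X_t,u_t)dt ,
\]
and the Hamiltonian is $H(x,u,y,z)=\langle b(x,u),y\rangle+\Tr(\sigma(x,u)^\top z)+L(x,u)$. Along $X=X^{x_0,u}$, the adjoint BSDE of \cite{CF} requires that, for all $0\le t\le T<\infty$,
\begin{equation}\label{ADJ}
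Y_t=Y_T+\int_t^T\Big(A_s^\top Y_s+\sum_j(B^j_s)^\top Z^j_s+f_s\Big)ds-\sum_j\int_t^TZ^j_sdW^j_s ,
\end{equation}
where $f_s=\nabla_xL(X_s,u_s)$.

We call any bounded predictable $\bR^n$-valued process $f$ a \emph{source}. Allowing all sources amounts to allowing random Lipschitz costs. Alternatively, add a control coordinate $w$ in the unit ball which does not enter the dynamics. The single cost $L=\langle w,x\rangle$ then produces every source of norm at most one.

A \emph{bounded solution} of (\ref{ADJ}) is a pair $(Y,Z)$ in which $Y$ is continuous, adapted and bounded in $(t,\omega)$, and $Z$ is predictable and square integrable on each $[0,T]\times\Omega$.

\begin{definition}
The adjoint BSDE is \emph{solvable} if it has a bounded solution for every control and every source. A control has the \emph{uniqueness property} if, for this control and $f=0$, the only bounded solution is zero. The adjoint BSDE is \emph{well posed} if it is solvable and every control has the uniqueness property.
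\end{definition}

By It\^o's formula, a bounded solution satisfies
\begin{equation}\label{REP}
Y_t=\bE_t\Big[\Phi_{t,T}^\top Y_T+\int_t^T\Phi_{t,s}^\top f_sds\Big].
\end{equation}
At integer times this reads
\begin{equation}\label{DISC}
Y_k=\bE_k[\Phi_{k,k+1}^\top Y_{k+1}]+F_k,\qquad F_k:=\bE_k\int_k^{k+1}\Phi_{k,s}^\top f_sds .
\end{equation}
Conversely, a bounded adapted sequence satisfying (\ref{DISC}) extends to a bounded solution. To see this, solve the Lipschitz BSDE on each $[k,k+1]$ with terminal value $Y_{k+1}$, as in \cite{PP}. By (\ref{REP}) and (\ref{mom}) the pieces match, and $\|Y\|_\infty\le C(\sup_k\|Y_k\|_\infty+\|f\|_\infty)$.

\section{Existence of bounded adjoints}

In this section we show that solvability is equivalent to a pointwise inequality involving only $b$ and $\sigma$.

\subsection{Lyapunov functions}

For $u\in\U$, the generator of $(X,V)$ is
\[
\A^uN=\langle b,\nabla_xN\rangle+\langle(\nabla b)v,\nabla_vN\rangle+\frac12\sum_j\langle(\nabla^2_{x,v}N)\Sigma_j,\Sigma_j\rangle,
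\qquad \Sigma_j=\begin{pmatrix}\sigma_j\\(\nabla\sigma_j)v\end{pmatrix}.
\]

\begin{definition}
A \emph{Lyapunov function} is a homogeneous function $N$ which is $C^\infty$ on $\{v\ne0\}$, is bounded on $\bR^n\times\{|v|=1\}$ together with each of its derivatives, and satisfies
\[
\A^uN(x,v)\le-|v|\qquad\text{for all }u\in\U,\ x\in\bR^n,\ v\neq0 .
\]
No sign is imposed on $N$. We call $N$ \emph{Finsler} if $N(x,\cdot)$ is a norm for every $x$.
\end{definition}

A Lyapunov function belongs to $\cH$. Since $\Phi$ is invertible, It\^o's formula applies, and for $\xi\in L^2(\F_s)$ it gives
\begin{equation}\label{ITO}
\bE_sN(X_t,\Phi_{s,t}\xi)\le N(X_s,\xi)-\bE_s\int_s^t|\Phi_{s,r}\xi|dr .
\end{equation}
If $N\ge0$, then (\ref{ITO}) and (\ref{mom}) yield $c|v|\le N\le C|v|$. Hence $\A^uN\le-\rho N$ for some $\rho>0$, and
\begin{equation}\label{EXP}
\bE_s|\Phi_{s,t}v|\le Ce^{-\rho(t-s)}|v|\qquad\text{for all }x,\ u\text{ and }s\le t.
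\end{equation}
For the Euclidean norm and $|v|=1$, a direct computation gives
\begin{equation}\label{Q}
\A^u\nu=\langle(\nabla b)v,v\rangle+q,\qquad
q:=\frac12\sum_j\Big(|(\nabla\sigma_j)v|^2-\langle(\nabla\sigma_j)v,v\rangle^2\Big)\ge0 .
\end{equation}

\subsection{Illustration in one dimension}

Let $n=1$, and write $a=\sigma\sigma^\top$ and $\cL^u\phi=b\phi_x+\frac12a\phi_{xx}$. Every smooth homogeneous function has the form $N=\phi_x(x)|v|$, and
\begin{equation}\label{ONE}
\A^uN=\partial_x(\cL^u\phi)\,|v| .
\end{equation}
Now $\cL^u\phi$ is the drift of $\phi(X)$. The choice $\phi(x)=x/k$ gives the condition $b_x\le-k$ of \cite{CF}, and an increasing $\phi$ gives the same condition in a new coordinate. (Without control, the ratio $\partial_x(\cL\phi)/\phi_x$ is familiar from the spectral gap formula of Chen and Wang \cite{CW}.)

The choice $\phi(x)=-x/k$ gives the opposite condition $b_x\ge k$. For constant $\sigma$ one then finds bounded adjoints by setting $Z=0$ and solving (\ref{ADJ}) forwards from any initial value. This is why a criterion for existence must allow both signs.

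\subsection{General case}

A \emph{test sequence} is a sequence $\xi_k\in L^2(\F_k;\bR^n)$, $k\ge0$, with finitely many nonzero terms. Put $\|\xi\|_1=\sum_k\bE|\xi_k|$, and define $D=D^{x,u}$ by
\[
(D\xi)_0=\xi_0,\qquad (D\xi)_k=\xi_k-\Phi_{k-1,k}\xi_{k-1}\quad(k\ge1).
\]
By summation by parts, a bounded adapted sequence $(Y_k)$ satisfies (\ref{DISC}) if and only if
\begin{equation}\label{DUAL}
\sum_k\bE\langle Y_k,(D\xi)_k\rangle=\sum_k\bE\langle F_k,\xi_k\rangle\qquad\text{for every test sequence }\xi .
\end{equation}

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, the following are equivalent:
\begin{enumerate}[(i)]
\item The adjoint BSDE is solvable.
\item There is $K$ such that $\|\xi\|_1\le K\|D^{x,u}\xi\|_1$ for all $x$, all controls $u$ and all test sequences $\xi$.
\item There exists a Lyapunov function.
\end{enumerate}
In that case a solution can be chosen with $\|Y\|_\infty\le C\|f\|_\infty$.
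\end{theorem}

The main difficulty is to pass from (ii) to a smooth function, since $(X,V)$ is degenerate. We prepare for this with two lemmas. The first uses coupling by change of measure, in the manner of Wang \cite{Wang}.

\begin{lemma}\label{L1}
For all $M\in\cH$ and $x,y,v\in\bR^n$,
\[
|S_1M(x,v)-S_1M(y,v)|\le C[M]\,|x-y|\,|v| .
\]
\end{lemma}

\pf We may assume that $|v|=1$ and $\delta:=|x-y|\le1$. Fix a control, omit it from the notation, and start $(X,V)$ at $(x,v)$. On $[0,1)$ let $\eta$ solve
\[
d\eta_t=\frac{b(X_t)-b(X_t-(1-t)\eta_t)}{1-t}dt+\frac{\sigma(X_t)-\sigma(X_t-(1-t)\eta_t)}{1-t}dW_t,
\]
with $\eta_0=x-y$. The coefficients are uniformly Lipschitz in $\eta$ and vanish at zero, so $\|\sup_t|\eta_t|\|_{L^4}\le C\delta$. The time $\tau=\inf\{t:|\eta_t|\ge2\}\wedge1$ therefore satisfies $\bP(\tau<1)\le C\delta^2$. Define
\[
d\tilde X_t=\big(b(\tilde X_t)+\eta_t\bone_{t<\tau}\big)dt+\sigma(\tilde X_t)dW_t,\qquad\tilde X_0=y .
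\]
By pathwise uniqueness, $\tilde X_t=X_t-(1-t)\eta_t$ for $t<\tau$. Hence $\tilde X_1=X_1$ on $\{\tau=1\}$.

The process $h_t=\sigma^\top(\sigma\sigma^\top)^{-1}(\tilde X_t)\eta_t\bone_{t<\tau}$ is bounded. Let $\Lambda$ be the stochastic exponential of $-\int h^\top dW$. Under $\Lambda_1\cdot\bP$, the process $\tilde W=W+\int h\,dt$ is a Brownian motion, and $\tilde X$ solves (\ref{SDE}) driven by $\tilde W$. Let $\tilde V$ be the corresponding velocity process, driven by $\tilde W$ and started at $v$. Proposition \ref{DPP} gives
\[
\bE[\Lambda_1M(\tilde X_1,\tilde V_1)]\le S_1M(y,v).
\]
Under $\bP$, Gr\"onwall's lemma gives first $\|\sup_t|X_t-\tilde X_t|\|_{L^4}\le C\delta$ and then $\|V_1-\tilde V_1\|_{L^2}\le C\delta$. Also $\bE|\Lambda_1-1|^2=\bE\int_0^1\Lambda_t^2|h_t|^2dt\le C\delta^2$. Consequently
\[
\begin{split}
\bE M(X_1,V_1)-S_1M(y,v)
&\le[M]\,\bE\Big[2|V_1|\bone_{\tau<1}+|V_1-\tilde V_1|+|\Lambda_1-1||\tilde V_1|\Big]\\
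&\le C[M]\delta .
\end{split}
\]
Take the supremum over controls, and exchange $x$ and $y$. \qed

\medskip
The second lemma uses Krylov's method of shaking the coefficients \cite{Krylov2}. To preserve homogeneity, we shake the velocity by matrices instead of translations.

\begin{lemma}\label{L2}
Suppose that $M\in\cH$ satisfies $|M(x,v)-M(y,v)|\le C|x-y||v|$, and that $S_TM\le M-c\nu$ for some $T,c>0$. Then there is a Lyapunov function. If $M=\nu$, there is a Finsler one.
\end{lemma}

\pf For $0<\epsilon\le1/2$, introduce further controls $z\in\bR^n$ and $G\in\bR^{n\times n}$, with $|z|\le\epsilon$ and $|G-I|\le\epsilon$. In the equations for $(X,V)$, evaluate all coefficients at $(X_t-z_t,u_t)$, and replace $\nabla b$ and $\nabla\sigma_j$ by $G_t(\nabla b)G_t^{-1}$ and $G_t(\nabla\sigma_j)G_t^{-1}$. Let $S^\epsilon_t$ be the resulting operators. Proposition \ref{DPP} and (\ref{mom}) hold for this system too, with constants independent of $\epsilon$.

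For a given $u$, the modification changes $X_T$ by at most $C\epsilon$ and $V_T$ by at most $C\epsilon|v|$ in $L^2$. We can therefore fix $\epsilon$ so that $S^\epsilon_TM\le M-c\nu/2$. By (\ref{mom}), there is then $c'>0$ with $S^\epsilon_{t+T}M\le S^\epsilon_tM-c'\nu$ for $t\le1$. Set $\tilde N=\int_0^TS^\epsilon_tM\,dt$. For $h\le1$,
\[
S^\epsilon_h\tilde N\le\int_0^TS^\epsilon_{t+h}M\,dt
=\tilde N+\int_0^h\big(S^\epsilon_{t+T}M-S^\epsilon_tM\big)dt\le\tilde N-c'h\nu .
\]
If $(X,V)$ solves the original system, then $(X+z,GV)$ solves the modified one with constant $(z,G)$. Thus
\[
\bE\tilde N(X_h+z,GV_h)\le\tilde N(x+z,Gv)-c'h|v|/2 .
\]
Choose a smooth probability density $\varrho$ supported in the permitted set of $(z,G)$, and put
\[
N(x,v)=\frac2{c'}\int\tilde N(x+z,Gv)\varrho(z,G)\,dz\,dG .
\]
Then $N$ is homogeneous, and $\bE N(X_h,V_h)\le N(x,v)-h|v|$.

To check smoothness, fix a unit vector $v$. For matrices $P$ near $I$,
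\[
N(x,Pv)=\frac2{c'}|\det P|^{-n}\int\tilde N(z,Gv)\varrho(z-x,GP^{-1})\,dz\,dG .
\]
This is smooth in $(x,P)$, and each derivative at $P=I$ is bounded uniformly in $x$ and $v$. Taking $P=I+(w-v)v^\top$, so that $Pv=w$, gives the required regularity of $N$.

Dynkin's formula for a constant control now gives $\A^uN\le-|v|$ as $h\downarrow0$. If $M=\nu$, each $S_t^\epsilon M(x,\cdot)$ is a norm, and hence so is $N(x,\cdot)$. \qed

\medskip
\noindent\textbf{Proof: (Theorem \ref{T1}).} \textbf{(i) $\to$ (ii):} If (ii) fails, we combine a sequence of increasingly bad controls into a single one. For each $i\ge1$ there are a control $u^i$ and a test sequence $\xi^i$ such that
\[
\|\xi^i\|_1>i\,\|D^{x,u^i}\xi^i\|_1
\]
for some $x$. By continuity, this holds for all $x$ in an open ball $O_i$.

Start from $x_0$ and use any control on $[0,1]$. By irreducibility, and since $\F_1$ has no atoms, there are $\F_1$-measurable events $E_i'\subset\{X_1\in O_i\}$ with $0<\bP(E'_{i+1})\le\bP(E'_i)/3$. The events $E_i=E'_i\setminus\bigcup_{l>i}E'_l$ are disjoint and have positive probability.

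Let a hat denote evaluation on the shifted path $W_{1+\cdot}-W_1$. For $t>1$ use the control $\hat u^i_{t-1}$ on $E_i$, and any constant control elsewhere. Put $\zeta^i_0=0$ and $\zeta^i_{k+1}=\bone_{E_i}\hat\xi^i_k$. Conditioning on $\F_1$ shows that, for this one control,
\[
\|\zeta^i\|_1>i\,\|D\zeta^i\|_1\qquad\text{for every }i .
\]
On $E_i$, for $k\ge1$ and $s\in(k,k+1]$, let $f_s$ be the unit vector in the direction of $\Phi_{k,s}\zeta^i_k$ whenever $\zeta^i_k\ne0$. Let $f=0$ in all other cases. If $Y$ were a bounded solution for this source, (\ref{mom}) and (\ref{DUAL}) would give
\[
c\|\zeta^i\|_1\le\sum_k\bE\langle F_k,\zeta^i_k\rangle\le\|Y\|_\infty\|D\zeta^i\|_1\le\frac{\|Y\|_\infty}{i}\|\zeta^i\|_1 .
\]
This is impossible for large $i$.

\medskip
\noindent\textbf{(ii) $\to$ (i):} Fix a control and a source. By (ii), the map $D\xi\mapsto\sum_k\bE\langle F_k,\xi_k\rangle$ is a well defined linear functional, of norm at most $CK\|f\|_\infty$, on a subspace of the $\ell^1$ sum of the spaces $L^1(\F_k;\bR^n)$. The dual of this sum is the space of bounded adapted sequences. The Hahn--Banach theorem provides such a sequence satisfying (\ref{DUAL}). This proves (i) and the stated bound.

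\medskip
\noindent\textbf{(iii) $\to$ (ii):} By (\ref{ITO}) and (\ref{mom}),
\[
c\,\bE|\xi_k|\le\bE N(X_k,\xi_k)-\bE N(X_{k+1},\Phi_{k,k+1}\xi_k).
\]
Sum over $k$ and pair the terms evaluated at the same time. This gives $c\|\xi\|_1\le[N]\,\|D\xi\|_1$.

\medskip
\noindent\textbf{(ii) $\to$ (iii):} A \emph{strategy} $\pi$ consists of a control $u$ and the terms $\xi_1,\xi_2,\dots$ of a test sequence. With $\xi_0=v$, define
\[
J_\pi(x,v)=\|\xi\|_1-K\sum_{k\ge1}\bE|(D^{x,u}\xi)_k|,\qquad\Psi=\sup_\pi J_\pi .
\]
By (ii) we have $\Psi\le K\nu$, and the choice $\xi_k=0$ for $k\ge1$ gives $\Psi\ge-C\nu$. Rescaling strategies shows that $\Psi$ is homogeneous. The functions $J_\pi$ are continuous, and they are Lipschitz in $v$ with a common constant $\ell$. So $\Psi$ is lower semicontinuous and $\ell$-Lipschitz in $v$. By the Lindel\"of property, $\Psi=\sup_iJ_{\pi_i}$ for a countable family of strategies.

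Consider the following strategy. Use a given control on $[0,1]$ and put $\xi_1=V_1$. Then follow, on the shifted path, whichever of $\pi_1,\dots,\pi_m$ is best at $(X_1,V_1)$. Its value is $|v|+\bE\max_{i\le m}J_{\pi_i}(X_1,V_1)$. Letting $m\to\infty$ and optimising over the control, we obtain
\[
\Psi\ge\nu+M,\qquad\text{where }M:=S_1\Psi .
\]
By (\ref{mom}), it follows that $S_1M\le S_1(\Psi-\nu)\le M-c\nu$.

It remains to check that $M$ is regular enough for Lemma \ref{L2}. Put
\[
\Psi_l(x,v)=\inf_y\{\Psi(y,v)+l|x-y||v|\}.
\]
Only points with $l|x-y|\le2\ell$ matter in the infimum, so $\Psi_l\in\cH$ and $[\Psi_l]\le3\ell$. By lower semicontinuity $\Psi_l\uparrow\Psi$ as $l\to\infty$, and hence $M=\sup_lS_1\Psi_l$. By Lemma \ref{L1}, $M$ belongs to $\cH$ and satisfies $|M(x,v)-M(y,v)|\le C|x-y||v|$. Lemma \ref{L2} completes the proof. \qed

\begin{remark}
By (iii), solvability does not depend on $x_0$. Within Assumption \ref{A1}, it also survives perturbations of $b$ and $\sigma$ that are uniformly small together with their first derivatives in $x$.
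\end{remark}

\section{Uniqueness and the structure of the forward process}

We now determine what uniqueness adds to existence, and then apply the results in one dimension.

\subsection{Contraction}

\begin{theorem}\label{T2}
Under Assumption \ref{A1}, the following are equivalent:
\begin{enumerate}[(i)]
\item The adjoint BSDE is well posed.
\item It is solvable, and at least one control has the uniqueness property.
\item There are $C,\rho>0$ such that, for all $x,y,t$ and all controls $u$,
\[
\bE|X^{x,u}_t-X^{y,u}_t|\le Ce^{-\rho t}|x-y| .
\]
\item There exists a Finsler Lyapunov function.
\end{enumerate}
In that case the bounded solution is $Y_t=\bE_t\int_t^\infty\Phi_{t,s}^\top f_sds$.
\end{theorem}

\pf Clearly (i) implies (ii).

\medskip
\noindent\textbf{(ii) $\to$ (iii):} Let $N$ be a Lyapunov function, given by Theorem \ref{T1}. We show that $N\ge0$. Use a control with the uniqueness property, fix $v\ne0$ and $T>1$, and take
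\[
f_s=\bone_{(1,T]}(s)\,\Phi_{1,s}v/|\Phi_{1,s}v| .
\]
The solution of (\ref{ADJ}) on $[0,T]$ with $Y_T=0$, extended by zero, is bounded. By uniqueness it is the solution provided by Theorem \ref{T1}, so its bound does not depend on $T$. By (\ref{REP}),
\[
\bE\int_1^T|\Phi_{1,s}v|ds=\bE\langle Y_1,v\rangle\le C|v| .
\]
Hence $\liminf_{t\to\infty}\bE|\Phi_{1,t}v|=0$. On the other hand, (\ref{ITO}) gives $N(X_1,v)\ge-[N]\,\bE_1|\Phi_{1,t}v|$ for every $t\ge1$. Thus $N(X_1,v)\ge0$ almost surely, and $N\ge0$ by irreducibility and continuity. So (\ref{EXP}) holds. Integrating it along the segment from $x$ to $y$ gives (iii).

\medskip
\noindent\textbf{(iii) $\to$ (iv):} Differentiating in the initial value gives $S_t\nu\le Ce^{-\rho t}\nu$. Apply Lemma \ref{L2} with $M=\nu$ and $T$ large.

\medskip
\noindent\textbf{(iv) $\to$ (i):} Solvability follows from Theorem \ref{T1}. By (\ref{EXP}) we can let $T\to\infty$ in (\ref{REP}). This gives the formula for $Y$, and hence uniqueness. \qed

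\medskip
Well posedness therefore forces the process to forget its initial value under every control, although no recurrence was assumed. In particular, $J(x,u)$ is then independent of $x$ when $L$ is uniformly Lipschitz in the state.

\subsection{Uniqueness implies existence}

In this subsection we impose a condition outside a ball. By (\ref{Q}), when $n=1$ or $\sigma$ does not depend on $x$, it says only that $\nabla b$ is uniformly negative definite there.

\begin{assumption}\label{A2}
There are $k_0,R>0$ such that $\A^u\nu(x,v)\le-k_0|v|$ for all $u\in\U$, $v\ne0$ and $|x|\ge R$.
\end{assumption}

\begin{theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A2}, the adjoint BSDE is well posed if and only if every control has the uniqueness property.
\end{theorem}

\pf Write $\|M\|=\sup\{|M(x,v)|:x\in\bR^n,\ |v|=1\}$. The sequence $\|S_m\nu\|$ is submultiplicative, so $r=\lim_m\|S_m\nu\|^{1/m}$ exists. If $r<1$, the equation is well posed by Lemma \ref{L2} and Theorem \ref{T2}. We suppose that $r\ge1$ and construct a control without the uniqueness property. The tool is an eigenfunction of $S_1$, analogous to a Barabanov norm \cite{Bar}, which we obtain by a resolvent argument of Krein--Rutman type.

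\medskip
\noindent\textbf{(Step 1): An eigenfunction.} For $\lambda>r$, iterate the map $M\mapsto\nu+\lambda^{-1}S_1M$, starting from $\nu$. By monotonicity and subadditivity, the $m$th increment lies between $0$ and $\lambda^{-m}S_m\nu$. The iterates therefore converge in $\|\cdot\|$ to some $M_\lambda\in\cH$, which is a norm in $v$ and satisfies $M_\lambda=\nu+\lambda^{-1}S_1M_\lambda$. Since $\nu\ge M_\lambda/\|M_\lambda\|$,
\[
S_1M_\lambda\le\lambda\big(1-\|M_\lambda\|^{-1}\big)M_\lambda .
\]
Iterating this and using $\nu\le M_\lambda$, we get $r\le\lambda(1-\|M_\lambda\|^{-1})$. So $\|M_\lambda\|\to\infty$ as $\lambda\downarrow r$.

The functions $\bar M_\lambda=M_\lambda/\|M_\lambda\|$ satisfy $[\bar M_\lambda]=1$ and
\begin{equation}\label{RES}
\bar M_\lambda=\|M_\lambda\|^{-1}\nu+\lambda^{-1}S_1\bar M_\lambda .
\end{equation}
By Lemma \ref{L1} they are locally equicontinuous. Along a sequence $\lambda\downarrow r$, they converge locally uniformly to a function $M\le\nu$ which is a seminorm in $v$. For a fixed starting point, the moments of $(X_1,V_1)$ are bounded uniformly in the control. We may therefore pass to the limit in (\ref{RES}), and we obtain $S_1M=rM$.

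\medskip
\noindent\textbf{(Step 2): It does not vanish at $x_0$.} Let $\tau$ be the first time at which $|X_t|\le R$. The process $\log(1+|X_t|^2)$ has bounded drift and volatility, so $\bP(\tau\le1)\to0$ as $|x|\to\infty$, uniformly in the control. By Assumption \ref{A2}, $e^{k_0(t\wedge\tau)}|V_{t\wedge\tau}|$ is a supermartingale. Hence there is $R'$ such that, for $|x|\ge R'$ and $|v|=1$,
\[
\bE|V_1|\le e^{-k_0}+C\,\bP(\tau\le1)^{1/2}\le e^{-k_0/2}.
\]
Since $\lambda>1$, equation (\ref{RES}) gives $\bar M_\lambda\le\|M_\lambda\|^{-1}+e^{-k_0/2}$ at these points. For $\lambda$ near $r$, the supremum $\|\bar M_\lambda\|=1$ is therefore attained in the compact set $\{|x|\le R',\,|v|=1\}$. Thus $M\not\equiv0$.

If $M(x_0,\cdot)$ vanished, then $S_1M=rM$ would give $M(X_1,\Phi_{0,1}v)=0$ almost surely for each $v$. As $\Phi_{0,1}$ is invertible, irreducibility would then force $M\equiv0$. So we can fix $v$ with $\mu:=M(x_0,v)>0$.

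\medskip
\noindent\textbf{(Step 3): A nonzero bounded solution.} Start $(X,V)$ at $(x_0,v)$, and suppose the control has been defined on $[0,m]$. Choose the best of finitely many controls at $(X_m,V_m)$, as in the proof of Theorem \ref{T1}. Since $S_1M=rM$, we can extend the control to $[0,m+1]$ in this way so that
\[
r^{-m-1}\bE M(X_{m+1},V_{m+1})\ge r^{-m}\bE M(X_m,V_m)-2^{-m-2}\mu .
\]
This defines a control with $r^{-m}\bE M(X_m,V_m)\ge\mu/2$ for all $m$.

Let $p_m$ be the subgradient of least Euclidean norm of $M(X_m,\cdot)$ at $V_m$. It is $\F_m$-measurable, and it satisfies $\langle p_m,V_m\rangle=M(X_m,V_m)$ and $\langle p_m,w\rangle\le M(X_m,w)$ for all $w$. Put
\[
Y^m_k=r^{-m}\bE_k[\Phi_{k,m}^\top p_m],\qquad k\le m .
\]
For $k<m$ this satisfies (\ref{DISC}) with $F=0$, and $\langle Y^m_0,v\rangle\ge\mu/2$. By Proposition \ref{DPP}, for every $w$,
\[
\langle Y^m_k,w\rangle\le r^{-m}S_{m-k}M(X_k,w)=r^{-k}M(X_k,w)\le|w| .
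\]
So $|Y^m_k|\le1$. Along a diagonal subsequence, $Y^m_k$ converges weakly in $L^2(\F_k)$ for each $k$. The map $\eta\mapsto\bE_k[\Phi_{k,k+1}^\top\eta]$ is bounded and linear on $L^2$. The limit is therefore a bounded solution of (\ref{DISC}) with $F=0$, and $Y_0\ne0$. \qed

\subsection{The duality in one dimension}

By a \emph{change of variable} we mean a smooth function $\phi:\bR\to\bR$ with $\inf\phi_x>0$, whose derivatives of each positive order are bounded.

\begin{theorem}\label{T4}
Let $n=1$. Under Assumption \ref{A1}, the following are equivalent:
\begin{enumerate}[(i)]
\item For the cost $L(x,u)=x$, the adjoint BSDE has a bounded solution for every control.
\item The adjoint BSDE is solvable.
\item There is a smooth $\phi$, with bounded derivatives of each positive order, such that $\partial_x(\cL^u\phi)\le-1$ for all $x$ and $u$.
\end{enumerate}
Suppose also that $X$ has an invariant probability measure under one constant control. Then these are equivalent to well posedness, and to:
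\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item There are $k>0$ and a change of variable $\phi$ such that the drift $\tilde b(y,u)$ of $\phi(X)$ satisfies $\tilde b_y\le-k$ for all $y$ and $u$.
\end{enumerate}
\end{theorem}

\pf Statements (ii) and (iii) are equivalent by Theorem \ref{T1} and (\ref{ONE}), and (ii) implies (i). Assume (i), fix a control, and let $Y$ be a bounded solution for $f\equiv1$. Since $\Phi>0$, we have $F_k\ge c$ and $|(D|\xi|)_k|\le|(D\xi)_k|$. Applying (\ref{DUAL}) to the sequence $|\xi|$ gives $c\|\xi\|_1\le\|Y\|_\infty\|D\xi\|_1$. The Hahn--Banach argument in Theorem \ref{T1} now gives a bounded solution for this control and any source. This proves (ii).

For a change of variable we have $\tilde b_y(\phi(x),u)=\partial_x(\cL^u\phi)/\phi_x$. So (iv) implies (iii), after multiplying $\phi$ by a constant.

Now assume (iii), and let $u$ be the constant control with an invariant probability measure. Its density $p>0$ is the normalised speed density, so $\frac12(ap)_x=bp$. The function $h=\frac12ap\phi_x$ is integrable, and
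\[
h_x=p\,\cL^u\phi .
\]
By (iii), $\cL^u\phi$ decreases strictly from $+\infty$ to $-\infty$. Thus $h$ first increases strictly and then decreases strictly. Being integrable, it tends to zero at both ends, and so $h>0$.

It follows that $N=\phi_x|v|$ is a Finsler Lyapunov function, and the equation is well posed by Theorem \ref{T2}. As noted after (\ref{ITO}), $\inf\phi_x>0$. Hence (iv) holds with $k=1/\sup\phi_x$. \qed

\medskip
In \cite[Section 3.3]{CF} it is conjectured that a solution exists when $b_x\le0$, with strict inequality on a set of positive ergodic measure. For bounded solutions, the answer depends on the behaviour of $b$ at infinity.

\begin{corollary}\label{C1}
Let $n=1$ and $b_x\le0$, and let Assumption \ref{A1} hold. If $b_x\le-k<0$ for all $u$ and all $x$ outside a bounded interval, the adjoint BSDE is well posed. In contrast, for the ergodic diffusion $dX_t=-\tanh(X_t)dt+dW_t$ and the cost $L=x$ it has no bounded solution, although $b_x<0$ everywhere.
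\end{corollary}

\pf With $w=\phi_x$ we have
\[
\partial_x(\cL^u\phi)=\tfrac12aw_{xx}+(b+\tfrac12a_x)w_x+b_xw .
\]
Take $w=K-g$, where $g$ is smooth, has compact support, and equals $e^{\lambda x}$ near the closure of the interval. For $\lambda$ large and any $K>\sup g$, the expression above is at most $-c$ on the interval. Outside the interval it is at most $C-k(K-\sup g)$. For $K$ large, a multiple of $w|v|$ is therefore a Finsler Lyapunov function.

In the example, $\cL\phi$ is bounded whenever $\phi_x$ and $\phi_{xx}$ are bounded. So condition (iii) of Theorem \ref{T4} fails. \qed

\begin{remark}
In this example $\Phi_{t,T}=\exp(-\int_t^T\cosh^{-2}(X_s)\,ds)$ tends to zero boundedly as $T\to\infty$, so uniqueness holds by (\ref{REP}). Assumption \ref{A2} therefore cannot be removed from Theorem \ref{T3}.
\end{remark}

\section{Connection to strong dissipativity}

Call the drift \emph{$k$-dissipative} if $\langle(\nabla b(x,u))v,v\rangle\le-k|v|^2$ for all $x,u,v$. With $k>0$, this is the strong dissipativity condition of \cite{CF}. We now find how large $k$ must be for a given volatility.

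\subsection{The critical constant}

\begin{theorem}\label{T5}
Let $\sigma=\sigma(x)$ be as in Assumption \ref{A1}. With $q$ as in (\ref{Q}), put
\[
k^*=\sup\{q(x,v):x\in\bR^n,\ |v|=1\}.
\]
\begin{enumerate}[(i)]
\item If $k>k^*$, the adjoint BSDE is well posed for every $k$-dissipative drift satisfying Assumption \ref{A1}, and $\|Y\|_\infty\le\|f\|_\infty/(k-k^*)$.
\item If $0<k<k^*$, there are a compact convex control set and a smooth $k$-dissipative drift, satisfying Assumption \ref{A1}, for which the adjoint BSDE is not solvable and some control lacks the uniqueness property.
\item We have $k^*=0$ if and only if $n=1$ or $\sigma$ is constant.
\end{enumerate}
\end{theorem}

\pf \textbf{(i)} By (\ref{Q}), $\nu/(k-k^*)$ is a Finsler Lyapunov function, and $\bE_s|\Phi_{s,t}v|\le e^{-(k-k^*)(t-s)}|v|$. Apply Theorem \ref{T2}.

\medskip
\noindent\textbf{(ii)} After a translation, there is a unit vector $e$ with $2\delta:=q(0,e)-k>0$. Let $\psi(x)=\chi(|x|^2)$, where $\chi$ is smooth and convex, vanishes on $[0,1]$, and has slope $k^*/2$ on $[2,\infty)$. Then $\psi$ is convex, and $\nabla^2\psi=k^*I$ outside a ball. For $m$ to be chosen, let $\U$ consist of the triples $u=(\gamma,\Gamma,\alpha)$ in which $0\le\gamma\le k^*$, $\Gamma$ is a skew symmetric matrix with $|\Gamma|\le2m$, and $\alpha\in\bR^n$ with $|\alpha|\le m$. Put
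\[
b(x,u)=-(k+\gamma)x-\nabla\psi(x)+\Gamma x+\alpha .
\]
This drift is $k$-dissipative. For unit vectors $v$,
\[
\A^u\nu=\kappa(x,v)-\gamma,\qquad\kappa(x,v):=q(x,v)-k-\langle\nabla^2\psi(x)v,v\rangle .
\]
So Assumption \ref{A2} holds. Under a constant control with $\gamma=k^*$ we have $\A^u\nu\le-k\nu$, and this control has the uniqueness property by (\ref{REP}). In view of Theorems \ref{T2} and \ref{T3}, both claims follow once we find a control for which $\bE|V_T|\to\infty$.

Start from $(0,e)$, write $\theta=V/|V|$, and use the feedback
\[
\gamma=0,\qquad\Gamma=m(e\theta^\top-\theta e^\top),\qquad\alpha=-mX/\sqrt{1+|X|^2}.
\]
The closed loop coefficients are locally Lipschitz on $\{v\ne0\}$. Since the feedback is bounded, the solution neither explodes nor reaches $V=0$, and it defines a control.

We use the polar decomposition familiar from the theory of moment Lyapunov exponents \cite{AOP}. By It\^o's formula,
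\[
d|V_t|=|V_t|\Big(\kappa(X_t,\theta_t)dt+\sum_j\beta^j_tdW^j_t\Big),\qquad\beta^j_t=\langle B^j_t\theta_t,\theta_t\rangle .
\]
Let $\bQ$ be the measure on $\F_T$ whose density is the stochastic exponential of $\sum_j\int\beta^jdW^j$. By Jensen's inequality,
\begin{equation}\label{JEN}
\bE|V_T|=\bE^{\bQ}\exp\int_0^T\kappa(X_t,\theta_t)dt\ge\exp\bE^{\bQ}\int_0^T\kappa(X_t,\theta_t)dt .
\end{equation}
In the rest of this argument, constants do not depend on $m$ or $T$. The process $\beta$ is bounded, and we have $\langle\Gamma x,x\rangle=0$, $\langle\nabla\psi(x),x\rangle\ge0$ and $\Gamma\theta=m(e-\langle\theta,e\rangle\theta)$. Hence, under $\bQ$:
\begin{itemize}
\item the drift of $\sqrt{1+|X|^2}$ is at most $C-m|X|^2/(1+|X|^2)$;
\item the drift of $\langle\theta,e\rangle$ is at least $m(1-\langle\theta,e\rangle^2)-C$.
\end{itemize}
Both processes have bounded volatility. The first starts at its minimum and the second at its maximum. Taking expectations gives
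\[
\bE^{\bQ}\int_0^Tg(X_t,\theta_t)dt\le\frac{CT}m,\qquad g(x,\theta):=\frac{|x|^2}{1+|x|^2}+1-\langle\theta,e\rangle^2 .
\]
The function $\kappa$ is bounded and continuous, and it equals $2\delta$ at $(0,\pm e)$. Outside any neighbourhood of these two points, $g$ is bounded away from zero. So $\kappa\ge\delta-Cg$. For $m$ large, (\ref{JEN}) gives $\bE|V_T|\ge e^{\delta T/2}$, as required.

\medskip
\noindent\textbf{(iii)} We have $k^*=0$ exactly when every nonzero vector is an eigenvector of every $\nabla\sigma_j(x)$, that is, when $\nabla\sigma_j(x)=c_j(x)I$. This holds if $n=1$ or $\sigma$ is constant. If it holds and $n\ge2$, the $i$th component of $\sigma_j$ depends only on $x_i$. Then $c_j$ is a function of $x_1$ alone and also of $x_2$ alone, so it is constant. Since $\sigma$ is bounded, $c_j=0$. \qed

\begin{remark}
Take $d=n\ge2$ and a nonconstant $\sigma$ of class $C^2$ in (ii). Add the control coordinate $w$ and the cost $\langle w,x\rangle$ of Section 2.2, and parametrise the control set by projection from the ambient Euclidean space. All the hypotheses of \cite[Theorem 4]{CF} then hold, yet for some control there is no bounded adjoint.
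\end{remark}

\subsection{Existence without uniqueness}

A strongly dissipative drift can even admit a negative Lyapunov function. The first order conditions of the maximum principle may then carry no information. Let $n=2$, $d=5$, $\U=[0,1]$ and
\[
\begin{split}
dX^1_t&=-X^1_tdt+\cos(3X^2_t)dW^1_t+\sin(3X^2_t)dW^2_t+u_tdW^5_t,\\
dX^2_t&=-X^2_tdt+\cos(3X^1_t)dW^3_t+\sin(3X^1_t)dW^4_t,
\end{split}
\]
with cost $L(x)=\sqrt{1+|x|^2}$. Under a constant control, $X$ is an Ornstein--Uhlenbeck process with stationary variances $(1+u^2)/2$ and $1/2$. The ergodic cost is thus strictly increasing in $u$.

\begin{proposition}
For this system the adjoint BSDE is solvable, and no control has the uniqueness property. Moreover, every control $u$ has a bounded adjoint for which
\[
H(X_t,u_t,Y_t,Z_t)=\min_{w\in\U}H(X_t,w,Y_t,Z_t)
\]
and $T^{-1}\bE\langle Y_T,X^{x_0,\tilde u}_T-X^{x_0,u}_T\rangle\to0$ for every control $\tilde u$.
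\end{proposition}

\pf For unit vectors, $q=\frac92(v_1^4+v_2^4)\ge\frac94$, so $\A^u\nu\ge\frac54\nu$. Thus $-\nu$ is a Lyapunov function and $\bE|V_t|\to\infty$ for $v\neq0$. The first sentence follows from Theorems \ref{T1} and \ref{T2}.

Let $\Pi_y$ be the orthogonal projection onto $y^\perp$. The maps $y\mapsto\Pi_yB^j_ty$ are uniformly Lipschitz. We may therefore solve (\ref{ADJ}) as a forward SDE, with $Y_0=0$, $f=\nabla L(X)$ and $Z^j_t=\Pi_{Y_t}B^j_tY_t$. Then
\[
\langle Z^j,Y\rangle=0,\qquad\langle Z^j,B^jY\rangle=|Z^j|^2,\qquad\sum_j|Z^j|^2\ge\tfrac92|Y|^2 .
\]
Since $|f|\le1$, It\^o's formula gives
\[
\frac d{dt}|Y_t|^2=2|Y_t|^2-\sum_j|Z^j_t|^2-2\langle f_t,Y_t\rangle\le2|Y_t|-\frac52|Y_t|^2 .
\]
So $|Y|\le4/5$. As $Z^5=0$, the Hamiltonian along this solution does not depend on the control variable. The last claim holds because $\bE|X_T|^2$ is bounded uniformly in $T$ and in the control. \qed

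\medskip
These are the minimum and transversality conditions of the sufficient maximum principle in \cite[Theorem 3]{CF}. That theorem also requires a convex Hamiltonian. The example shows that, without convexity, its other conditions can hold for every control.

\section{Conclusion}

For the uniformly elliptic systems of Assumption \ref{A1}, bounded adjoints are governed by the first moment of the linearised flow. Solvability corresponds to a Lyapunov function of arbitrary sign, and well posedness to dissipativity in a Finsler metric. In one dimension such a metric is a change of variable, which explains the duality proposed in \cite{CF}. In higher dimensions the volatility contributes the term $q$, and Theorem \ref{T5} shows that no criterion based on the dissipativity constant alone can ignore it.

Ellipticity enters our converse arguments through irreducibility and Lemma \ref{L1}. We have not treated degenerate noise, time dependent coefficients, or adjoints that are bounded only in $L^p(\Omega)$.

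\begin{thebibliography}{99}
\bibitem{AOP} L. Arnold, E. Oeljeklaus and E. Pardoux. Almost sure and moment stability for linear It\^o equations. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.
\bibitem{Bar} N. E. Barabanov. Lyapunov indicator of discrete inclusions, I. \emph{Autom. Remote Control} 49, 1988.
\bibitem{BH} P. Briand and Y. Hu. Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs. \emph{J. Funct. Anal.} 155, 1998.
\bibitem{CW} M.-F. Chen and F.-Y. Wang. Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349, 1997.
\bibitem{CF} S. N. Cohen and V. Fedyashov. Classical adjoints for ergodic stochastic control. arXiv:1511.04255, 2015.
\bibitem{Coppel} W. A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Math. 629, Springer, 1978.
\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. 2nd edition, Springer, 2006.
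\bibitem{GT} G. Guatteri and G. Tessitore. Ergodic BSDEs with multiplicative and degenerate noise. arXiv:1910.05028, 2019.
\bibitem{KLS} S. Koo, J. G. Lee and H. Shim. Continuous-time stochastic contraction induced by common white noise. arXiv:2611.20256, 2026.
\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Krylov2} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 2000.
\bibitem{MSK} Yu. A. Mitropolsky, A. M. Samoilenko and V. L. Kulik. \emph{Dichotomies and Stability in Nonautonomous Linear Systems}. Taylor \& Francis, 2003.
\bibitem{OTV} C. Orrieri, G. Tessitore and P. Veverka. Ergodic maximum principle for stochastic systems. arXiv:1610.07027, 2016.
\bibitem{PP} E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14, 1990.
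\bibitem{Perron} O. Perron. Die Stabilit\"atsfrage bei Differentialgleichungen. \emph{Math. Z.} 32, 1930.
\bibitem{Royer} M. Royer. BSDEs with a random terminal time driven by a monotone generator and their links with PDEs. \emph{Stoch. Stoch. Rep.} 76, 2004.
\bibitem{Stan} O. M. Stanzhyts'kyi. Investigation of exponential dichotomy of It\^o stochastic systems by using quadratic forms. \emph{Ukrainian Math. J.} 53, 2001.
\bibitem{Wang} F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.} 39, 2011.
\bibitem{Wu} D. Wu. Wasserstein contraction of stochastic systems on manifolds: a differential approach. arXiv:2610.03264, 2026.
\end{thebibliography}

\end{document}
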